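# A Short Convergence Proof for Benson's Generalized Concave Multiplicative Programming Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** This article gives a short, self-contained proof that Benson's branch-and-bound algorithm converges. The algorithm maximizes, over a compact convex set, a concave function plus a sum of $p$ products of pairs of positive concave functions. Completing a square justifies the reformulation on which it works. One two-sided inequality then shows that the upper bounds are valid, that they are accurate on small rectangles, and that the reformulated objective is continuous. A comparison of volumes completes the proof. As in the original, subproblems are assumed to be solved exactly. For fixed data and a fixed bisection ratio, the same argument shows that $O(\epsilon^{-p})$ iterations suffice to reach a tolerance $\epsilon>0$.

**Keywords** Global optimization · Branch-and-bound algorithms · Multiplicative programming · Convergence

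## 1 Introduction

### 1.1 Problem Statement

Let $I=\{1,\dots,p\}$, and consider the problem

$$
\text{(P)}\qquad v=\max_{x\in X} f(x),\qquad f(x)=g(x)+\sum_{i\in I}f_i(x)g_i(x).
$$

Benson [1] introduced this problem under the following assumptions: $p\ge2$, the set $X\subseteq\mathbb R^n$ is nonempty, compact and convex, the functions $g,f_i,g_i:\mathbb R^n\to\mathbb R$ are concave, and $f_i,g_i$ are positive on $X$. Konno, Kuno and Yajima [2] had treated the minimization problem with convex factors. Ashtiani and Ferreira [3] later gave a different algorithm for maximizing sums of products of positive concave functions.

Real-valued concave functions on $\mathbb R^n$ are continuous. Benson's assumptions therefore imply the following one, which is all that we require of the data.

**(A)** The set $X$ is nonempty and compact, the functions $g,f_i,g_i$ are continuous on $X$, and $f_i,g_i>0$ on $X$ for all $i\in I$.

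### 1.2 Applications and Problem Classification

Quadratic, bilinear and linear zero-one programs over polytopes can all be put in the form (P). A local maximizer of problem (P) need not be global, even when every factor is affine. Both points are explained in [1, Sect. 1].

### 1.3 Purpose, Significance and Content

Our purpose is to prove the main result of [1], the convergence of its algorithm (Theorem 4.1 and Corollary 4.1 there). We also prove the equivalence theorem that connects the algorithm to problem (P) (Theorem 2.1 there). These results keep their numbers below. The algorithm is unchanged, and no result of [1] is assumed.

The article [1] defers its proofs to a working paper [4], which was not available to us. Our comparison is therefore with the development set out in [1]. That development involves:

- a separate continuity lemma;
- two lifted problems, with a lemma identifying their optimal values;
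- the concave envelope formula of Al-Khayyal and Falk [5];
- results of Tuy [6] on the existence and shrinking of nested subsequences of rectangles.

Here, Lemma 3.2 replaces the first three items, and the volume count in Lemma 3.1 replaces the fourth. We never extract a nested sequence of rectangles or pass to a limit in the constraints of a relaxed problem. The proof also gives an iteration bound, which is not in [1].

The individual devices are known. The reformulation is an instance of the quadratic transform for sums of ratios; see Benson [7] and Shen and Yu [8], who also justify it by completing a square. The linear bounds on bilinear terms go back to McCormick [9]. Estimating the error of a bound by the size of the rectangle is the idea of convergence order, as used by Schöbel and Scholz [10] and Dym [11]. Counting rectangles by volume is a familiar device as well. General convergence theorems, such as those in [10–12], take the validity and limiting accuracy of the bounds as hypotheses. Our contribution is to verify these properties for Benson's relaxation in a form so direct that no general theorem is needed.

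Section 2 treats the reformulation, and Sect. 3 describes the algorithm and proves the two lemmas. Convergence is proved in Sect. 4. Section 5 revisits the sample problem of [1], and Sect. 6 concludes.

## 2 Problem Reformulation

For $x\in X$ and $i\in I$, put

$$
q_i(x)=\sqrt{f_i(x)}\,g_i(x),\qquad U_i^0=\max_{x\in X}q_i(x)>0,\qquad H^0=\prod_{i\in I}[0,U_i^0].
$$

Thus $q(x)=(q_1(x),\dots,q_p(x))\in H^0$. For $u\in H^0$, define

$$
\varphi(x,u)=g(x)+\sum_{i\in I}\left[2u_i\sqrt{f_i(x)}-\frac{u_i^2}{g_i(x)}\right]
$$

and

$$
(\mathrm S_u)\qquad G(u)=\max_{x\in X}\varphi(x,u).
$$

This maximum is attained, by (A). The algorithm is applied to the problem

$$
\text{(P1)}\qquad \max_{u\in H^0}G(u).
$$

**Theorem 2.1** *Assume (A). Problem (P1) has optimal value $v$. If $x^*$ is a global optimal solution of (P), then $q(x^*)$ is a global optimal solution of (P1). If $u^*$ is a global optimal solution of (P1) and $x^*$ solves $(\mathrm S_{u^*})$, then $G(u^*)=f(x^*)=v$.*

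*Proof* Completing the square gives

$$
\varphi(x,u)=f(x)-\sum_{i\in I}\frac{(u_i-q_i(x))^2}{g_i(x)}. \tag{1}
$$

Hence

$$
G(u)\le f(x)\le v\quad\text{whenever $x$ solves }(\mathrm S_u). \tag{2}
$$

If $x^*$ solves (P), then (1) gives $G(q(x^*))\ge\varphi(x^*,q(x^*))=v$. So $G$ has maximum value $v$ and attains it at $q(x^*)$. The last assertion follows from (2) with $u=u^*$. ∎

## 3 Algorithm

By a rectangle we mean a set $H=\prod_{i\in I}[L_i,U_i]\subseteq H^0$ with $L_i\le U_i$. We write $\delta(H)=\max_i(U_i-L_i)$ for the length of its longest edge.

We begin with branching. Fix $\alpha\in(0,1/2]$. A *bisection of ratio $\alpha$* splits a rectangle in two by dividing a longest edge in the proportions $\alpha$ and $1-\alpha$, in either order. The branching process starts from $H^0$ and repeatedly replaces one current rectangle by its two parts.

**Lemma 3.1** *For each $\eta>0$, the number of rectangles $H$ with $\delta(H)>\eta$ that the branching process bisects is less than*

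$$
N(\eta)=\prod_{i\in I}\max\left\{1,\frac{U_i^0}{\alpha\eta}\right\}.
$$

*Proof* Call $H$ large if $\delta(H)>\eta$, and consider the first $m$ bisections of large rectangles. The parent of a large rectangle is large, so these bisections can be carried out with all the others omitted. They divide $H^0$ into $m+1$ rectangles with disjoint interiors. Only edges longer than $\eta$ are cut, so the $i$th edge of each piece has length at least $\min\{U_i^0,\alpha\eta\}$. Each piece thus has volume at least $\operatorname{vol}(H^0)/N(\eta)$, and $m+1\le N(\eta)$. ∎

We turn to bounding. Let $\bar t_i=\max_{x\in X}\sqrt{f_i(x)}$, and choose $\underline s_i$ with $0<\underline s_i\le\min_{x\in X}g_i(x)$. The upper bound that [1] assigns to a rectangle $H$ is the optimal value of the following problem in $(r,s,t,u,x)$:

$$
\begin{aligned}
(\mathrm{PR1}(H))\qquad \mathrm{UB}(H)=\max\ \ &g(x)+\sum_{i\in I}\left[2r_i-\frac{u_i^2}{s_i}\right],\\
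\text{s.t.}\ \ &r_i\le \bar t_iu_i+L_it_i-\bar t_iL_i, &&i\in I,\\
&0\le r_i\le U_it_i, &&i\in I,\\
&0\le t_i\le\sqrt{f_i(x)}, &&i\in I,\\
&\underline s_i\le s_i\le g_i(x), &&i\in I,\\
&u\in H,\quad x\in X.
\end{aligned}
$$

The constraints $t_i\le\bar t_i$, also listed in [1], are implied by these. Put

$$
C=2\sum_{i\in I}U_i^0/\underline s_i .
$$

**Lemma 3.2** *Assume (A). For every rectangle $H$, problem $\mathrm{PR1}(H)$ has an optimal solution, and*

$$
G(w)\le \mathrm{UB}(H)\le G(w)+C\delta(H)\qquad\text{for all }w\in H. \tag{3}
$$

*Proof* Let $w\in H$, and let $x$ solve $(\mathrm S_w)$. Set $u=w$, $t_i=\sqrt{f_i(x)}$, $s_i=g_i(x)$ and $r_i=w_it_i$. The first constraint becomes $(w_i-L_i)(\bar t_i-t_i)\ge0$, which holds, and the others are immediate. The objective value at this point is $G(w)$. The feasible region is compact and the objective is continuous on it, so the maximum is attained and is at least $G(w)$.

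Now let $(r,s,t,u,x)$ be an optimal solution. The constraints give $r_i\le U_i\sqrt{f_i(x)}$ and $u_i^2/s_i\ge L_i^2/g_i(x)$. Since $G(w)\ge\varphi(x,w)$, it follows that

$$
\mathrm{UB}(H)-G(w)\le\sum_{i\in I}\frac{2q_i(x)(U_i-w_i)+(w_i+L_i)(w_i-L_i)}{g_i(x)}.
$$

Both $2q_i(x)$ and $w_i+L_i$ are at most $2U_i^0$. The $i$th term is therefore at most $2U_i^0(U_i-L_i)/\underline s_i$, and the sum is at most $C\delta(H)$. ∎

Applying (3) to the smallest rectangle containing two points $w,w'\in H^0$ gives

$$
|G(w)-G(w')|\le C\|w-w'\|_\infty. \tag{4}
$$

### 3.1 Branch-and-Bound Algorithm

For each rectangle $H$ that it creates, the algorithm solves $\mathrm{PR1}(H)$. Let $u(H)\in H$ denote the $u$-part of the solution found. All subproblems are solved exactly, and ties may be broken arbitrarily.

**Initialization.** Choose $\alpha\in(0,1/2]$ and $\epsilon\ge0$. Put $Q^0=\{H^0\}$, $\hat u^0=u(H^0)$, $\mathrm{LB}_0=G(\hat u^0)$ and $\mathrm{UB}_0=\mathrm{UB}(H^0)$.

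**Iteration $k=1,2,\dots$**

1. If $\mathrm{UB}_{k-1}-\mathrm{LB}_{k-1}\le\epsilon$, stop and return $\hat u^{k-1}$.
2. Split $H^{k-1}$ into $H'$ and $H''$ by a bisection of ratio $\alpha$.
3. Among $\hat u^{k-1}$, $u(H')$ and $u(H'')$, let $\hat u^k$ be a point with the largest value of $G$. Put $\mathrm{LB}_k=G(\hat u^k)$.
4. Form $Q^k$ from $Q^{k-1}$ by replacing $H^{k-1}$ with $H'$ and $H''$, and then deleting every $H$ with $\mathrm{UB}(H)\le\mathrm{LB}_k$.
5. If $Q^k$ is empty, put $\mathrm{UB}_k=\mathrm{LB}_k$. Otherwise, select $H^k\in Q^k$ with the largest upper bound, and put $\mathrm{UB}_k=\mathrm{UB}(H^k)$.

For $\epsilon=0$ this is the algorithm of [1, Sect. 3.1]. Its test for equality of the bounds agrees with Step 1, since $\mathrm{LB}_k\le\mathrm{UB}_k$ by Theorem 4.1 below. For $\epsilon>0$ it is the variant in [1, Sect. 4].

## 4 Convergence and Computational Considerations

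**Theorem 4.1** *Assume (A). The bounds computed by the algorithm satisfy $\mathrm{LB}_k\le v\le\mathrm{UB}_k$. If the algorithm does not stop, then $\delta(H^k)\to0$, and every point $u^*$ that lies in infinitely many of the rectangles $H^k$ is a global optimal solution of (P1). In particular, this holds when $\{u^*\}$ is the intersection of a nested subsequence of $\{H^k\}$.*

*Proof* By Theorem 2.1, $\mathrm{LB}_k=G(\hat u^k)\le v$, and $G(\bar u)=v$ for some $\bar u\in H^0$. The point $\bar u$ lies in a rectangle $H$ that either belongs to $Q^k$ or was deleted in an iteration $j\le k$. By (3), $v\le\mathrm{UB}(H)$. In the first case, $\mathrm{UB}(H)\le\mathrm{UB}_k$. In the second, Steps 3–5 give $\mathrm{UB}(H)\le\mathrm{LB}_j\le\mathrm{LB}_k\le\mathrm{UB}_k$. Thus $v\le\mathrm{UB}_k$.

If the algorithm does not stop, then every $H^k$ is bisected, so $\delta(H^k)\to0$ by Lemma 3.1. Whenever $u^*\in H^k$, inequality (3) gives

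$$
v\le\mathrm{UB}_k=\mathrm{UB}(H^k)\le G(u^*)+C\delta(H^k).
$$

If this holds for infinitely many $k$, then $G(u^*)=v$. ∎

Whenever $H^k$ is defined, write $u^k=u(H^k)$. This point was a candidate for the incumbent when $H^k$ was created, so $G(u^k)\le\mathrm{LB}_k$. Together with (3) and Theorem 4.1, this yields

$$
\mathrm{UB}_k-C\delta(H^k)\le G(u^k)\le G(\hat u^k)=\mathrm{LB}_k\le v\le\mathrm{UB}_k. \tag{5}
$$

**Corollary 4.1** *Assume (A), and suppose that the algorithm does not stop. Then $\mathrm{LB}_k\to v$ and $\mathrm{UB}_k\to v$. Moreover, every accumulation point of $\{\hat u^k\}$ or of $\{u^k\}$ is a global optimal solution of (P1).*

*Proof* The two ends of (5) differ by $C\delta(H^k)\to0$, so every term in (5) tends to $v$. The claim about accumulation points follows because $H^0$ is closed and, by (4), $G$ is continuous. ∎

In computation, one uses a positive tolerance and wants a solution of the original problem. The next result covers both points.

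**Proposition 4.1** *Assume (A). If the algorithm stops and returns $\hat u$, then every solution $\hat x$ of $(\mathrm S_{\hat u})$ satisfies $f(\hat x)\ge G(\hat u)\ge v-\epsilon$. If $\epsilon>0$, the algorithm stops after fewer than*

$$
N(\epsilon/C)=\prod_{i\in I}\max\left\{1,\frac{C\,U_i^0}{\alpha\epsilon}\right\}
$$

*bisections.*

*Proof* If $\hat u=\hat u^k$ is returned, then (2), Step 1 and Theorem 4.1 give

$$
f(\hat x)\ge G(\hat u)=\mathrm{LB}_k\ge\mathrm{UB}_k-\epsilon\ge v-\epsilon .
$$

By Step 1 and (5), $H^k$ is bisected only if $\epsilon<\mathrm{UB}_k-\mathrm{LB}_k\le C\delta(H^k)$. For $\epsilon>0$, apply Lemma 3.1 with $\eta=\epsilon/C$. ∎

*Remark 4.1* As suggested in [1], one may start from a smaller rectangle $\prod_i[L_i^0,U_i^0]$, where $0\le L_i^0\le\min_{x\in X}q_i(x)$ and $L_i^0<U_i^0$. This rectangle still contains $q(X)$. All of the proofs apply, with $U_i^0-L_i^0$ in place of $U_i^0$ in Lemma 3.1 and in the definition of $N$.

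## 5 Sample Problem

Identity (1) gives a check on the output reported for Example 5.1 of [1]. In that example, $g(x)=x_1-x_2$ and

$$
\begin{aligned}
f_1(x)&=5-0.25x_1^2, & g_1(x)&=0.125x_2+1,\\
f_2(x)&=0.25x_1+1, & g_2(x)&=4-0.125x_2^2 .
\end{aligned}
$$

The reported points are $\hat u=(1.8695,\,5.1048)$ and $\hat x=(2.5,\,0)$. Here $f(\hat x)=12.4375$ and $q(\hat x)=(\sqrt{3.4375},\sqrt{26})$. The sum subtracted in (1) is approximately $0.000247$, so $\varphi(\hat x,\hat u)\approx12.4373$. This is the value reported in [1]. The objective value $f(\hat x)$ is slightly larger, in agreement with (2).

## 6 Concluding Remarks

The convergence of Benson's algorithm follows from identity (1), inequality (3) and the volume count of Lemma 3.1. The proofs use only compactness, continuity and positivity. Concavity of the functions and convexity of $X$ matter for implementation, because they make $(\mathrm S_u)$ and $\mathrm{PR1}(H)$ convex programs. Under (A) alone the conclusions still hold, but these subproblems must be solved globally and may be difficult.
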